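\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Median}{Median}
\DeclareMathOperator{\Search}{Search}
\title{Gap entropy and the sample complexity of noisy Lipschitz optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We determine how many noisy evaluations are needed to find and certify, with probability
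$1-\delta$, an $\eps$-maximizer of a Lipschitz function $f$ on $[0,1]^d$. Let
$H\asymp\int(\max f-f+\eps)^{-d-2}$, and let $\Ent(f)$ be the entropy of the distribution of $H$
over dyadic gap scales. Suppose that the slope of $f$ is at most half the known bound. For
algorithms that know the approximate volumes of the near-optimal sets, but not their positions, the
optimal expected cost is of order $H(\log(1/\delta)+\Ent(f))$. A single algorithm with no such
knowledge attains this bound up to an additive term $H\log\log\log(1/\eps)$, and we prove that this
term is unavoidable. The gap-entropy formula for finitely many arms therefore extends to Lipschitz
bandits, while almost instance-wise optimality fails there by exactly a triple logarithm. All
constants depend only on $d$.
\end{abstract}
\maketitle

\section{Introduction}

Tuning a learning algorithm or a physical process often means maximizing a function that can be
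evaluated only at chosen points, and only with noise. If a bound on the slope is known, the search
can end with a guarantee that the recommended point is within $\eps$ of optimal, except with
probability $\delta$. This task is called certified optimization, or $\eps$-best-arm identification
in Lipschitz bandits.

Its difficulty is governed by the gap function $\Delta=\max f-f$. With exact evaluations, the
cost is of order $\int(\Delta+\eps)^{-d}$. Hansen, Jaumard, and Lu \cite{HJL91} treated dimension
one. Bachoc, Cesari, and Gerchinovitz \cite{BCG21} treated all dimensions up to a logarithmic factor,
for functions whose slope stays away from the known bound, and Zhao \cite{Zhao26} recently removed
that factor.

Less is known with noise. Zooming methods \cite{BMSS11,KSU19} give rates in terms of a
near-optimality dimension, as does the recent certified method of \cite{SAS26}. Wang, Balakrishnan,
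and Singh \cite{WBS19} express local minimax rates through volumes of level sets. These bounds
contain logarithmic factors. The closest result is that of de Montbrun and Gerchinovitz
\cite{dMG24}, whose certified algorithm uses $O(H\log(1/(\eps\delta)))$ noisy evaluations, where
$H\asymp\int(\Delta+\eps)^{-d-2}$. Their function-dependent lower bound concerns evaluations with
bounded deterministic errors. This leaves open the sample complexity under noise: which factor must
multiply $H$, and how does it depend on $f$?

For finitely many arms, the corresponding question was the gap-entropy conjecture of Chen and Li
\cite{CL16}. After progress in \cite{CLQ17}, it was proved by Aronow, Kallus, and Lopatto
\cite{AKL26} and by Yao, Zhao, and Zhou \cite{YZZ26}. There the factor is $\log(1/\delta)$ plus the
entropy of the sampling effort across gap scales. Moreover, one algorithm attains this cost on all
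instances, up to the additive cost of a two-armed problem.

In this paper, we answer the question for Lipschitz functions. Our main tool is the idea behind the
lower bound of \cite{AKL26}: compare many scales with one reference law, and separate them by
sample counts. We apply it twice. The first application shows that the entropy term is necessary.
The second finds a further cost that is absent for finitely many arms. We then give an algorithm
that pays these two costs and no others.

\subsection{Main results}
Equip $[0,1]^d$ with the supremum norm, and let $\F_\lambda$ be the class of $\lambda$-Lipschitz
real functions on it. A query at $x$ returns an independent draw from $N(f(x),1)$. The upper bounds
hold for arbitrary $1$-sub-Gaussian laws with mean $f(x)$. Fix $0<\eps\le1/16$ and $0<\delta<0.1$.
An algorithm is \emph{correct} if, for every $f\in\F_1$, it stops almost surely and returns a point
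$\widehat x$ with $\Pp_f(\Delta(\widehat x)>\eps)\le\delta$. Its number of queries is $T$. The
letters $c,C$ denote positive constants that depend only on $d$, and $\asymp$ denotes equality up to
such constants.

Put $u_r=2^{-r}$ and $R=\lceil\log_2(2/\eps)\rceil$, so that $\eps/4<u_R\le\eps/2$. The
\emph{profile} of $f$ is
\[
 h_r(f)=u_r^{-d-2}\vol\{x:\Delta(x)\le u_r\},\qquad 0\le r\le R.
\]
This is the cost of estimating $f$ to accuracy $u_r$ on a $u_r$-net of the $u_r$-optimal set. Define
\[
 H=\sum_rh_r,\qquad p_r=\frac{h_r}H,\qquad \Ent(f)=\sum_rp_r\log\frac1{p_r},\qquad
 \Lambda(f)=\sum_rp_r\log\log(e^e+R-r).
\]
Summing a geometric series at each point shows that $H\asymp\int(\Delta+\eps)^{-d-2}$. Every
$f\in\F_1$ has $h_0=1$ and $h_r\ge4^r$. For small $\eps$ we have $\Ent(f)\le C\log\log(1/\eps)$ and
$\Lambda(f)\le C\log\log\log(1/\eps)$. The entropy has its largest order when, for example, $f$ has
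$4^{R-r}$ well-separated conical peaks with gap $u_r$ for each $r\ge3R/4$.

An algorithm written for a single function can be told where each gap scale lies. For finitely many
arms, this advantage is removed by permuting the labels. Here we remove it by revealing only a bound
on the profile. Let
\[
 \bar h_r(f)=\max_{0\le l\le R}2^{-|r-l|}h_l(f),\qquad
 \CC(f)=\{g\in\F_1:h_r(g)\le\bar h_r(f)\text{ for }0\le r\le R\}.
\]
The sequence $\bar h$ is an envelope of the kind used in harmonic analysis \cite{Tao01}. Passing to
it changes $H$ and $H(1+\Ent(f))$ only by constant factors (Lemma~\ref{lem:envelope}). The class
$\CC(f)$ contains every $1$-Lipschitz rearrangement of $f$. Our benchmark is
\[
 \LL(f)=\inf_{\text{correct algorithms}}\ \sup_{g\in\CC(f)}\E_gT.
\]
The algorithm in the infimum may depend on $f$, but it must be correct on all of $\F_1$.

\begin{theorem}\label{thm:instance}
For every $f\in\F_{1/2}$,
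\[
 cH(\log(1/\delta)+\Ent(f))\le\LL(f)\le CH(\log(1/\delta)+\Ent(f)).
\]
\end{theorem}

The two bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. As in \cite{BCG21}, the
margin on the slope is used only for the lower bound. The term $H\log(1/\delta)$ is necessary at $f$
itself (Lemma~\ref{lem:pointwise}). The next theorem dispenses with knowledge of the profile.

\begin{theorem}\label{thm:uniform}
There is a correct algorithm, given only $d$, $\eps$, and $\delta$, such that for every $f\in\F_1$,
\[
 \E_fT\le CH\bigl(\log(1/\delta)+\Ent(f)+\Lambda(f)\bigr).
\]
\end{theorem}

The algorithm is described in Section~\ref{sec:algorithm} and analyzed in
Section~\ref{sec:analysis}. The bound is nondecreasing in each $h_r$. In particular, if
$\vol\{\Delta\le u\}\le C_0u^{d-d'}$ for some unknown $d'\in[0,d]$ and all $u\le1$, the cost is at most
$CC_0\eps^{-d'-2}\log(1/\delta)$, with no logarithm of $\eps$. In general, however, the triple
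logarithm cannot be removed.

\begin{theorem}\label{thm:adapt}
There is $\eps_0>0$, depending only on $d$, with the following property. For $\eps\le\eps_0$ and
every correct algorithm, some function $f$ satisfies
\begin{equation}\label{eq:hard}
 f\in\F_{1/2},\qquad \Ent(f)\le C,\qquad H\ge c\,\eps^{-2}2^{\sqrt R},
\end{equation}
and $\E_fT\ge cH(\log(1/\delta)+\log\log\log(1/\eps))$.
\end{theorem}

This is proved in Section~\ref{sec:adapt}. Dividing the bounds of Theorems~\ref{thm:uniform}
and~\ref{thm:adapt} by those of Theorem~\ref{thm:instance} gives the price of adaptation.

\begin{corollary}
For $\eps\le\eps_0$,
\[
 \inf_{\textnormal{correct algorithms}}\ \sup_{f\in\F_{1/2}}\frac{\E_fT}{\LL(f)}
 \asymp1+\frac{\log\log\log(1/\eps)}{\log(1/\delta)}.
\]
\end{corollary}

By the last condition in \eqref{eq:hard}, no algorithm achieves
$O(\LL(f)+\eps^{-2}\operatorname{polylog}(1/\eps))$ at a fixed $\delta$. The Lipschitz analogue of
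\cite[corollary 1.3]{AKL26} is therefore false. Appendix~\ref{app:anytime} treats algorithms that
are not given $\eps$ and must issue certificates at all times, as in \cite{dMG24}. For them the
optimal worst-case factor multiplying $H$ is $\log(1/\delta)+\log\log(1/\eps)$.

\subsection{Ideas of the proof}
An algorithm that discards cells of side $u_r$ at error level $\beta_r$ pays about
$\sum_rh_r\log(1/\beta_r)$. A maximizer lies in one cell of each size, so correctness asks for
$\sum_r\beta_r\le\delta$. As observed in \cite{CL16}, the best choice is $\beta_r=\delta p_r$, which
costs $H(\log(1/\delta)+\Ent(f))$.

\subsubsection{The entropy term}
We place peaks of random heights in disjoint slots and single out one slot. In the reference law,
this slot holds the global maximum. An algorithm that dismisses a peak of gap $u_r$ after
$\alpha_r4^r$ queries must, with probability $e^{-O(\alpha_r)}$, dismiss the maximum after a similar
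number. Different scales give different query counts, so these probabilities add. The resulting
Kraft inequality $\sum_re^{-O(\alpha_r)}\le C$ yields the entropy. This is the argument of
\cite[section 2]{AKL26}, with independent heights in place of a permutation.

\subsubsection{The cost of adaptation}
A set of surviving arms can only shrink, but a single surviving cell can split into many cells. We
use this to build a ladder of plateaus, each hidden in one small slot of the previous one. The first
$j$ plateaus, together with a separate peak, form a function $f_j$ whose cost is dominated by the
last plateau. Its entropy is therefore bounded. In the reference law, the ladder continues and rises
above the peak. Each rung is now a separate chance to stop too early, and the Kraft inequality
applies to the \emph{total} number of queries. With $J$ rungs, some $f_j$ costs an extra factor
$\log J$.

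A plateau at level $r$ matters only if it has $4^{R-r}$ cells, since the peak already costs $4^R$.
Growing that many cells from one slot uses a constant fraction of the remaining levels. Hence
$J\asymp\log R$, and $\log J$ is a triple logarithm of $1/\eps$.

\subsubsection{The uniform upper bound}
The same growth limit makes the near future predictable. We divide the levels into $O(\log R)$
epochs, each covering a constant fraction of the remaining levels. At the start of an epoch, a
random survey costing about $4^R$ queries predicts the workload at all of its levels. The epoch's
error allowance is divided in proportion to these predictions.

The predictions require a good lower bound on $\max f$. We obtain one from an auxiliary search with
growing budgets, and we postpone an epoch until the budget covers its predicted cost. Mistakes of the
auxiliary search only cause delay. Each epoch is executed once, so the union bound runs over epochs
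and not over budgets.

\section{The instance-wise lower bound}\label{sec:lower}
Fix a correct algorithm. The lower bound in Theorem~\ref{thm:instance} is the following proposition,
which we prove after two lemmas.

\begin{proposition}\label{prop:lower}
For every $f\in\F_{1/2}$, we have $\sup_{g\in\CC(f)}\E_gT\ge cH(\log(1/\delta)+\Ent(f))$.
\end{proposition}

\subsection{Changes of measure}
The history of a run includes the algorithm's random seed. Write $x_t$ for the $t$th query, and
$P^\sigma$ for the law under $P$ of the history up to a stopping time $\sigma\le T$. The Gaussian
chain rule, as in \cite[lemma 1]{KCG16}, gives
\begin{equation}\label{eq:chain}
 \KL(\Pp_f^\sigma\Vert\Pp_g^\sigma)=\frac12\E_f\sum_{t\le\sigma}(f(x_t)-g(x_t))^2.
\end{equation}
If the pair $(f,g)$ is random, the average of the right side is the divergence between the joint
laws of the pair and the history. It therefore bounds the divergence between the two mixtures. Data
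processing gives $\KL(P\Vert Q)\ge P(E)\log(1/Q(E))-\log2$ for any event $E$, so
\begin{equation}\label{eq:transfer}
 P(E)\ge\tfrac12\quad\Longrightarrow\quad Q(E)\ge\tfrac14e^{-2\KL(P\Vert Q)}.
\end{equation}

\begin{lemma}\label{lem:pointwise}
If $f\in\F_\lambda$ with $\lambda<1$, then $\E_fT\ge c(1-\lambda)^{d+2}H\log(1/\delta)$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of $z$ with $\Pp_f(\|\widehat x-z\|\le\eps)>1/2$. It has diameter at most
$2\eps$. For each $z$, put
\[
 g_z(x)=\max\{f(x),\ \max f+2\eps-\|x-z\|\}.
\]
Then $g_z\in\F_1$, and its $\eps$-optimal points are those within distance $\eps$ of $z$. Write
$G=\Delta+2\eps$, so that $g_z(x)-f(x)=(G(x)-\|x-z\|)_+$. For $z\notin Z$, apply
\eqref{eq:chain} and \eqref{eq:transfer} to the event $\|\widehat x-z\|>\eps$. This gives
\begin{equation}\label{eq:bump}
 \E_f\sum_{t\le T}(G(x_t)-\|x_t-z\|)_+^2\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.
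\end{equation}
If $\|x-z\|\le G(x)$, then $G(z)\ge(1-\lambda)G(x)$. Hence, for every $x$,
\[
 \int(G(x)-\|x-z\|)_+^2\,G(z)^{-d-2}\,dz\le2^d(1-\lambda)^{-d-2}.
\]
Multiplying \eqref{eq:bump} by $G(z)^{-d-2}$ and integrating over $z\notin Z$, we obtain
\[
 \E_fT\ge c(1-\lambda)^{d+2}\log(1/\delta)\int_{Z^c}G^{-d-2}.
\]
The set $Z$ has volume at most $(2\eps)^d$, so $\int_ZG^{-d-2}\le\eps^{-2}$. The points within
distance $4\eps$ of a maximizer have volume at least $(4\eps)^d$ and satisfy $G\le6\eps$, so
$\int_{Z^c}G^{-d-2}\ge c\eps^{-2}$. Thus $Z^c$ carries a constant fraction of
$\int G^{-d-2}\asymp H$.
\end{proof}

\subsection{A Kraft inequality}
The next lemma is a general form of \cite[lemmas 2.4--2.5]{AKL26}. We state it so that the scales
may be either gap scales or total costs.

\begin{lemma}\label{lem:kraft}
Let $N(\sigma)$ count the queries made in a fixed region up to time $\sigma$, and put $N=N(T)$. Let
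$Q,P_1,\dots,P_J$ be laws of the run, and let $O$ be a set with $Q(\widehat x\in O)\le\delta$ and
$P_j(\widehat x\in O)\ge1-\delta$ for all $j$. Suppose that $t_1>0$, that $t_{j+1}\ge2t_j$, and that
\begin{equation}\label{eq:info}
 \KL(P_j^\sigma\Vert Q^\sigma)\le\E_{P_j}N(\sigma)/t_j
\end{equation}
for all $j$ and all stopping times $\sigma\le T$. Then the numbers $\alpha_j=\E_{P_j}N/t_j$ satisfy
$\sum_je^{-3\alpha_j}\le2^{13}\delta$.
\end{lemma}
\begin{proof}
Indices with $\alpha_j=\infty$ may be omitted. Halt the run just before a query that would raise the
count above $t_j/256$. The halted laws have divergence at most $1/256$, so Pinsker's inequality gives
\[
 P_j(\widehat x\in O,\ N\le t_j/256)\le\delta+0.045.
\]
In particular $\alpha_j>0$. By Markov's inequality, $P_j(N>4\alpha_jt_j)\le1/4$. The event
\[
 E_j=\{\widehat x\in O,\ t_j/256<N\le4\alpha_jt_j\}
\]
thus has $P_j(E_j)\ge1-2\delta-0.295>1/2$. By \eqref{eq:transfer}, $Q(E_j)\ge e^{-2\alpha_j}/4$.

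On $E_j$ we have $1/\alpha_j\le4t_j/N$. The numbers $t_j$ that are below $256N$ sum to at most
$512N$. Therefore
\[
 \sum_j\alpha_j^{-1}\mathbf 1_{E_j}\le2^{11}\,\mathbf 1\{\widehat x\in O\}.
\]
Take expectations under $Q$ and use $1/\alpha\ge e^{-\alpha}$.
\end{proof}

\subsection{Hidden peaks and entropy}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $L=\sup_{g\in\CC(f)}\E_gT$, and assume $L<\infty$. Since $f\in\CC(f)$,
Lemma~\ref{lem:pointwise} gives $L\ge cH\log(1/\delta)$. It remains to show that
$H\Ent(f)\le C(L+H)$. Unless another function is named, $h$ and $\bar h$ refer to $f$.

\medskip\noindent\emph{Step 1: Select the scales.}
Let $s$ maximize $2^{-r}h_r$. Then $\bar h_r=2^{r-s}h_s$ for $r\le s$. Put
\[
 n_r=20^{-d}4^{-r}\bar h_r,\qquad \mathcal U=\{r:s<r\le R-3,\ n_r\ge4\}.
\]
We have $n_{r+1}\le n_r/2$, because $\bar h_{r+1}\le2\bar h_r$. Also $n_s\le(20u_s)^{-d}$, and
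$u_r\ge2\eps$ for $r\le R-3$. If $\mathcal U$ is empty, proceed directly to Step 4.

\medskip\noindent\emph{Step 2: Construct functions in $\CC(f)$.}
Let $K=\lfloor n_s\rfloor\ge n_s/2$. Place a cube $\Pi$ of side
$4u_s\lceil K^{1/d}\rceil\le8u_sK^{1/d}\le1/2$ in the corner $(1,\dots,1)$ of the domain. It contains
$K$ disjoint open cubes of radius $2u_s$, which we call slots, with centers $z_1,\dots,z_K$. Each slot
is either empty or has a type $r(k)\in\mathcal U$. Given the types, define
\[
 g(x)=\max\Bigl\{-\|x\|,\ \ -u_s-\dist(x,\Pi),\ \
 \max_{k\text{ nonempty}}\bigl(-u_{r(k)}-\|x-z_k\|\bigr)\Bigr\}.
\]
Then $g\in\F_1$, its maximum is zero, and its $\eps$-optimal set is $O=\{\|x\|\le\eps\}$.

Call the types \emph{admissible} if at most $n_r$ slots have type $r$, for each $r$. We claim that
$g\in\CC(f)$ in this case. Fix $l\ge1$. The set $\{g\ge-u_l\}$ consists of a cube of volume $u_l^d$
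at the origin and a remainder. If $l>s$, the remainder is covered by at most
$\sum_{r\ge l}n_r\le2n_l$ cubes of radius $u_l$. If $l\le s$, it lies within distance $u_l$ of $\Pi$,
and hence in a cube of side $10u_lK^{1/d}$, where $K\le n_l$. In both cases its volume is at most
$10^dn_lu_l^d$. Thus $h_l(g)\le4^l+\bar h_l/2$. Since $f\in\F_{1/2}$, we have $h_l\ge2^d4^l$, and
the claim follows.

\medskip\noindent\emph{Step 3: Compare all types with one law.}
Independently give each slot type $r$ with probability $\pi_r=n_r/(4K)$, and otherwise leave it empty.
These probabilities sum to at most $1/2$. The slots are disjoint, so the query count $N$ of some slot,
say the first, satisfies
\[
 \E[N\,\mathbf 1\{\text{admissible}\}]\le L/K.
\]
Let $F$ be the event that, for each $r\in\mathcal U$, at most $n_r-1$ of the \emph{other} slots have
type $r$. That count has mean and variance at most $n_r/4$. Chebyshev's inequality gives
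$\Pp(F^c)\le\sum_{r\in\mathcal U}1/n_r\le1/2$.

Draw the other slots conditionally on $F$. Let $P_r$ be the law of the run when the first slot has
type $r$. All these configurations are admissible, so
\begin{equation}\label{eq:average}
 L\ge\frac K2\sum_{r\in\mathcal U}\pi_r\E_{P_r}N=\frac18\sum_{r\in\mathcal U}n_r\E_{P_r}N.
\end{equation}
Let $Q$ be the law when the first slot instead carries the cone $2\eps-\|x-z_1\|$. Under $Q$, every
point of $O$ has gap at least $2\eps$, so $Q(\widehat x\in O)\le\delta$.

Outside the first slot, this cone lies below $-u_s-\dist(x,\Pi)$. The functions under $P_r$ and $Q$
therefore differ only in that slot, and by at most $u_r+2\eps\le2u_r$. By \eqref{eq:chain},
condition \eqref{eq:info} holds with $t_r=4^r/2$. Put $\alpha_r=\E_{P_r}N/t_r$.
Lemma~\ref{lem:kraft} and \eqref{eq:average} give
\[
 \sum_{r\in\mathcal U}e^{-3\alpha_r}\le C,\qquad \sum_{r\in\mathcal U}h_r\alpha_r\le CL.
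\]

\medskip\noindent\emph{Step 4: Include the remaining scales.}
For $r\notin\mathcal U$, set $\alpha_r=\min\{|r-s|,R-r\}$. If $r\le s$, then $h_r\le2^{r-s}H$. If
$n_r<4$ or $r>R-3$, then $h_r\le C4^{r-R}H$, since $H\ge4^R$. Thus $h_r\le C2^{-\alpha_r}H$ for all
$r\notin\mathcal U$. Summing now over all $r$,
\[
 z:=\sum_re^{-3\alpha_r}\le C,\qquad \sum_rh_r\alpha_r\le C(L+H).
\]
Gibbs's inequality for the probability vector $(e^{-3\alpha_r}/z)_r$ yields
\[
 H\Ent(f)\le3\sum_rh_r\alpha_r+H\log z\le C(L+H).\qedhere
\]
\end{proof}

\section{The cost of adaptation}\label{sec:adapt}

\subsection{A ladder of plateaus}
Nested random balls are a known device in regret lower bounds on metric spaces \cite{KSU19}. Here we
choose their sizes so that each rung dominates the total cost of all earlier ones.

Take integers $3\le r_0<r_1<\dots<r_J$ with consecutive differences at least $5$, and put
$\rho_j=2^{-r_j}$. Let $\Pi_1$ be the closed cube of radius $\rho_0$ centered at $(3/4,\dots,3/4)$.
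Given a cube $\Pi_j$ of radius $\rho_{j-1}$, divide it into
\[
 K_j=\bigl(\rho_{j-1}/(8\rho_j)\bigr)^d
\]
open slots of radius $8\rho_j$, and choose one slot $S_j$ uniformly. Let $\Pi_{j+1}$ be the closed
cube of radius $\rho_j$ with the same center as $S_j$. For $1\le j\le J$, define
\[
 \phi_j(x)=\max_{i\le j}\bigl\{-\rho_i-\tfrac12\dist(x,\Pi_i)\bigr\},\qquad
 f_j(x)=\max\bigl\{\phi_j(x),-\tfrac12\|x\|\bigr\},\qquad t_j=\frac{K_j}{2\rho_j^2}.
\]
Both functions belong to $\F_{1/2}$ and depend only on $S_1,\dots,S_{j-1}$. Outside $S_j$ we have
$\dist(x,\Pi_{j+1})\ge7\rho_j+\dist(x,\Pi_j)$, while inside $S_j$ we have $\phi_j=-\rho_j$. Hence
\begin{equation}\label{eq:hidden}
 \rho_j-\tfrac12\dist(x,\Pi_{j+1})\le\phi_j(x)+2\rho_j\mathbf 1\{x\in S_j\}.
\end{equation}
The left side dominates every later rung. Thus the rest of the ladder is hidden in $S_j$.

\begin{lemma}\label{lem:ladder}
Suppose that $t_{i+1}\ge2t_i$ for $i<j$ and that $t_j\ge4^R$. Let either $f=f_j$ with $R\ge r_j$, or
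$f=\phi_j$ with $R=r_j+2$. Then $t_j\le H\le Ct_j$ and $\Ent(f)\le C$.
\end{lemma}
\begin{proof}
Every point of $\Pi_j$ has gap at most $\rho_j$, so $H\ge h_{r_j}\ge t_j$.

A point with gap at most $u_r$ lies within distance $2u_r$ of the origin, or within distance $2u_r$
of some $\Pi_i$ with $i\le j$ and $\max f+\rho_i\le u_r$. In both cases of the lemma, such an $i$ has
$r\le r_i+2$. There are at most $R-r+3$ of these indices. The neighborhood of $\Pi_i$ has volume at
most $C(\rho_{i-1}^d+u_r^d)$, and $u_r^{-d-2}\rho_{i-1}^d=2^{3d+1}t_i2^{-(d+2)(r_i-r)}$. Therefore
\[
 h_r\le C(R-r+4)4^r+C\sum_{i\le j}t_i2^{-|r-r_i|}
 \le Ct_j\Bigl(2^{r-R}+\sum_{i\le j}2^{i-j}2^{-|r-r_i|}\Bigr).
\]
It follows that $H\le Ct_j$ and $\sum_r\sqrt{h_r}\le C\sqrt{t_j}$. By Jensen's inequality,
$\Ent(f)\le2\log\sum_r\sqrt{p_r}\le C$.
\end{proof}

\subsection{Counting the rungs}
\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
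We may assume that $R$ is large in terms of $d$. Put $q=\lceil\sqrt R\rceil$ and
$J=\lfloor\frac14\log R\rfloor$. Define integers backward by
\[
 m_J=3,\qquad m_{j-1}=\left\lceil\frac{(d+2)m_j+q+dj}{d}\right\rceil,
\]
and set $r_j=R-m_j$. Since $m_{j-1}\le3m_j+q+J+1$, we have $m_0\le3^J(q+J+4)\le R-3$. Also
$m_{j-1}-m_j\ge q/d\ge5$. These levels therefore define a ladder, and $\rho_J\ge2\eps$. Moreover,
\[
 t_j=2^{-3d-1}4^R2^{e_j},\qquad e_j=dm_{j-1}-(d+2)m_j\in[q+dj,\ q+dj+d-1].
\]
Thus $t_{j+1}\ge2t_j$ and $t_1\ge2^{q-3d-1}4^R\ge4^R$. By Lemma~\ref{lem:ladder}, every realization
of $f_j$ satisfies \eqref{eq:hard} and has $H\asymp t_j$.

Let $P_j$ be the law of the run on the random function $f_j$, and let $Q$ be its law on
\[
 g(x)=\max\bigl\{f_J(x),\ 2\eps-\tfrac12\dist(x,\Pi_{J+1})\bigr\}.
\]
The $\eps$-optimal set of each $f_j$ is $O=\{\|x\|\le2\eps\}$. Every point of $O$ has gap at least
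$2\eps$ for $g$. By \eqref{eq:hidden}, $0\le g-f_j\le2\rho_j\mathbf 1_{S_j}$. Given
$S_1,\dots,S_{j-1}$, the run on $f_j$ is independent of $S_j$, so each query falls in $S_j$ with
probability at most $1/K_j$. Equation \eqref{eq:chain} now gives
\begin{equation}\label{eq:ladderKL}
 \KL(P_j^\sigma\Vert Q^\sigma)\le\frac{2\rho_j^2}{K_j}\E_{P_j}\sigma=\frac{\E_{P_j}\sigma}{t_j}.
\end{equation}
Apply Lemma~\ref{lem:kraft} with the whole domain as the region. For some $j$,
\[
 \E_{P_j}T\ge\frac{t_j}3\log\frac J{2^{13}\delta}
 \ge ct_j\bigl(\log(1/\delta)+\log\log\log(1/\eps)\bigr).
\]
Some realization of $f_j$ has at least this expected cost.
\end{proof}

\section{The instance-wise upper bound}\label{sec:upper}

\subsection{Cells and subroutines}
A \emph{cell of level $r$} is a dyadic cube of side $u_r$. It has $2^d$ children. For a cell $a$, we
write $f(a)$ and $\Delta(a)$ for the values at its center. Fix nested cells $a_r^*$ containing a
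maximizer, so that $\Delta(a_r^*)\le u_r/2$. A set $A_r$ of level-$r$ cells has \emph{weight}
$w_r=4^r|A_r|$.

For a summable nonnegative sequence $v$ with total $|v|$, put $\Phi(v)=\sum_rv_r\log(|v|/v_r)$. Thus
$\Phi(h)=H\Ent(f)$. The function $\Phi$ is homogeneous of degree one. It is nondecreasing in each
coordinate, since its partial derivatives are $\log(|v|/v_r)$. The bound on the entropy of a mixture
gives $\Phi(v+v')\le\Phi(v)+\Phi(v')+|v|+|v'|$.

\begin{lemma}\label{lem:envelope}
Let $f\in\F_1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $|\bar h|\le3H$ and $\Phi(\bar h)\le CH(1+\Ent(f))$. Also
$\sum_r\bar h_r\log\log(e^e+R-r)\le CH\Lambda(f)$.
\item For $g\in\CC(f)$ and $r\le R$, the level-$r$ cells whose gap for $g$ is at most $15u_r$ have
total weight at most $C\bar h_r$.
\item If $x_{r+1}\le x_r/4+M\bar h_r$ for $r\ge s$, then $x_r\le4M\bar h_r+4^{s-r}x_s$.
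\end{enumerate}
\end{lemma}
\begin{proof}
For (i), we use the convolution argument of \cite[lemma 5.1]{AKL26}. The envelope is dominated by the
sequence $\sum_l2^{-|r-l|}h_l$ on $\mathbb Z$. This sequence is $3H$ times the law of $X+Y$, where
$X\sim p$ and $Y$ is independent with $\Pp(Y=k)=2^{-|k|}/3$. That law has entropy at most
$\Ent(f)+C$. The last bound holds because $r\mapsto\log\log(e^e+|R-r|)$ is $1$-Lipschitz and at
least one.

The cells in (ii) lie in the set where the gap is at most $16u_r$. Their weight is thus at most
$Ch_{\max\{r-4,0\}}(g)\le C\bar h_r$. Part (iii) follows by induction from
$\bar h_r\le2\bar h_{r+1}$.
\end{proof}

We use two subroutines, always with fresh samples and an error level $\beta\le1/4$. An
\emph{$(r,\beta)$-estimate} at a point is the average of $\lceil2\cdot4^r\log(2/\beta)\rceil$
queries there. It is \emph{accurate} if its error is at most $u_r$, which fails with probability at
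most $\beta$. The call $\Median(A_r,\beta)$ runs median elimination on the centers of a nonempty set
of level-$r$ cells; see \cite{EMM06} and \cite[fact 5.2]{CLQ17}. It uses at most
$Cw_r\log(1/\beta)$ queries. With probability at least $1-\beta$ it \emph{succeeds}, meaning that it
returns a cell whose value is within $u_r$ of the largest value in $A_r$.

Throughout, $\kappa=2^{d+5}$. Suppose that every cell of $A_r$ receives an $(r,\beta)$-estimate. By
Markov's inequality, at most $|A_r|/\kappa$ estimates are inaccurate, except with probability
$\kappa\beta$. On that event, the children of the inaccurately estimated cells have total weight at
most $w_r/8$.

\subsection{A search with a budget}
The procedure $\Search(B,\eta)$ takes a budget $B$ and an allowance $\eta\le0.1$. It assigns error
in proportion to weight, as in Entropy-Elimination \cite{CLQ17,AKL26}. Let
$\varphi(w)=w\log(e+B/(\eta w))$, which is increasing and satisfies $\varphi(w)\ge w$. Start with
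$A_0=\{[0,1]^d\}$. Round $r=0,\dots,R$ is as follows.
\begin{enumerate}[leftmargin=*]
\item If $\sum_{l\le r}\varphi(w_l)>B$, give up. Otherwise set $\beta_r=\eta w_r/B$.
\item Let $a_r=\Median(A_r,\beta_r)$. If $r=R$, return the center of $a_R$.
\item Compute an $(r,\beta_r)$-estimate $\widehat f(a)$ for every $a\in A_r$. Let $A_{r+1}$ consist
of the children of the cells with $\widehat f(a)\ge\widehat f(a_r)-3u_r$.
\end{enumerate}

\begin{lemma}\label{lem:search}
The call $\Search(B,\eta)$ uses at most $CB$ queries. There is a constant $C_1$ such that, on any
input $g\in\F_1$, the following statements hold outside an event of probability $C\eta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Any returned point has gap at most $2u_R\le\eps$.
\item If $g\in\CC(f)$ and $B\ge C_1H(f)(\log(1/\eta)+\Ent(f))$, then a point is returned.
\end{enumerate}
\end{lemma}
\begin{proof}
An executed round costs at most $C\varphi(w_r)$, which proves the first claim. Call it \emph{clean}
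if Median succeeds, the estimates made at $a_r$ and $a_r^*$ are accurate, and at most $|A_r|/\kappa$
estimates are inaccurate. This fails with conditional probability at most $(3+\kappa)\beta_r$. The
executed rounds satisfy $\sum_r\beta_r\le\eta$ on every path. Hence all of them are clean, except with
probability $C\eta$. We work on this event.

If $a_r^*\in A_r$, then $\Delta(a_r)\le\frac32u_r$, and
\[
 \widehat f(a_r^*)\ge\max g-\tfrac32u_r,\qquad
 \max g-\tfrac52u_r\le\widehat f(a_r)\le\max g+u_r.
\]
So $a_r^*$ is kept. By induction it is always active, which proves (i). A kept cell with an accurate
estimate has gap at most $7u_r$. Lemma~\ref{lem:envelope}(ii) gives $w_{r+1}\le C\bar h_r+w_r/8$, and
part (iii) then gives
\begin{equation}\label{eq:searchweights}
 w_r\le C\bar h_r.
\end{equation}
Since $\sum_r\varphi(v_r)\le\varphi(|v|)+\Phi(v)$ for any $v$, the sum in Step 1 never exceeds
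\[
 CH\bigl[\log(1/\eta)+\Ent(f)+\log(e+B/H)\bigr].
\]
Under the hypothesis of (ii), with $C_1$ large enough, this is at most $B$.
\end{proof}

\subsection{Repetition}
We now finish the proof of Theorem~\ref{thm:instance}. Put $\eta=c\delta$ with $c$ small, and let
$B=C_1H(\log(1/\eta)+\Ent(f))$. Run $\Search(2^jB,2^{-j}\eta)$ for $j=0,1,\dots$ until a point is
returned. The total error probability is at most $C\eta\le\delta$.

On any input $g$, the hypothesis of Lemma~\ref{lem:search}(ii) holds for all large $j$, with $g$ in
place of $f$. The algorithm therefore stops almost surely. On $\CC(f)$ the hypothesis holds for
every $j$, so each call returns a point with probability at least $3/4$. The expected cost is then at
most $C\sum_j4^{-j}2^jB\le CB$.

\section{The uniform algorithm}\label{sec:algorithm}

The algorithm has parameters $b\ge2$ and $\eta=c_0\delta$. The constants $b$ and $c_0\le1$ are fixed
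at the end of Section~\ref{sec:analysis}. Until then, the constants $C$ do not depend on them.

\subsection{Epochs}
Partition the levels $0,\dots,R$ into consecutive intervals, called \emph{epochs}. An epoch that starts
at level $s$ has length
\[
 \ell=1+\left\lfloor\frac m{2d+10}\right\rfloor,\qquad m=R-s.
\]
The last epoch is $\{R\}$. Number the epochs backward from it, starting at one, and let $k(r)$ be the
number of the epoch containing $r$. Each epoch reduces $m$ by at least the fraction $1/(2d+10)$, and
its levels satisfy $R-r\ge m/2$. Therefore
\begin{equation}\label{eq:epochs}
 k(r)\le C\log(R-r+2).
\end{equation}
The epoch containing $r$ receives the allowance $\eta_r=\eta/k(r)^2$, which is nondecreasing in $r$.

\subsection{Surveys and sweeps}
Consider an epoch $I=\{s,\dots,s+\ell-1\}$, a nonempty active set $A_s$, a threshold $\tau$, and a
stage index $j$. Put $\gamma=2^{-(d+5)(\ell-1)-2}$. For $r\in I$, the level-$r$ descendants of $A_s$
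have total weight $D_r=2^{(d+2)(r-s)}w_s$, and
\begin{equation}\label{eq:gamma}
 4\gamma D_r\le8^{s-r}w_s.
\end{equation}

The \emph{survey} of $I$ treats each level $r\in I$ except the last. It draws
\[
 \bigl\lceil\gamma^{-1}\log(2/\zeta_{j,r})\bigr\rceil,\qquad \zeta_{j,r}=\eta\,2^{-j-(R-r)},
\]
independent uniform level-$r$ descendants of $A_s$, and computes a fresh $(r,\gamma)$-estimate for
each draw. Let $\widehat\theta_r$ be the fraction of these estimates that are at least $\tau-4u_r$.
The predicted weights and the error levels are
\[
 v_s=w_s,\qquad v_{r+1}=\frac{v_r}4+D_r\widehat\theta_r,\qquad
 \beta_r=\eta_r\frac{v_r}{\sum_{l\in I}v_l}.
\]
The \emph{price} of the epoch is $\sum_{r\in I}v_r\log(1/\beta_r)$.

The \emph{sweep} of $I$ processes the levels $r\in I$ in increasing order.
\begin{enumerate}[leftmargin=*]
\item If $w_r>\kappa v_r$, raise an alarm.
\item If $r=R$, return the center of $\Median(A_R,\beta_R)$ and end the algorithm.
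\item Otherwise compute an $(r,\beta_r)$-estimate for every cell of $A_r$. Let $A_{r+1}$ consist of
the children of the cells whose estimates are at least $\tau-2u_r$. If $A_{r+1}$ is empty, raise an
alarm.
\end{enumerate}
An alarm ends the whole algorithm with an arbitrary output.

\subsection{Stages}
Begin at the epoch containing level $0$, with $A_0=\{[0,1]^d\}$. The current epoch and the active set
are carried from one stage to the next. Stage $j=0,1,\dots$ has budget
$B_j=b^j4^R\log(1/\eta)$ and proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item Run $\Search(B_j,\eta)$ from scratch, with its own active sets. If it gives up, end the stage.
\item Compute an $(R,2^{-j}\eta)$-estimate at the returned point. Subtract $u_R$ from it to obtain
$\tau$.
\item Survey the current epoch. If its price, added to the prices of the epochs already swept in this
stage, exceeds $B_j$, end the stage. Otherwise sweep it, move to the next epoch, and repeat this step.
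\end{enumerate}
An epoch may be surveyed in many stages, but it is swept at most once.

\section{Error control and expected sample complexity}\label{sec:analysis}

Fix $f\in\F_1$. For a given survey, let $W_r(t)$ be the weight of the level-$r$ descendants $a$ of
$A_s$ with $f(a)\ge\tau-tu_r$. Let $\theta_r$ be the mean of $\widehat\theta_r$ given the history
before the survey. Each survey estimate is inaccurate with probability at most $\gamma\le1/4$, so
\[
 W_r(3)/2\le D_r\theta_r\le W_r(5)+\gamma D_r.
\]
Call the survey \emph{accurate} if $\theta_r/2-\gamma\le\widehat\theta_r\le2\theta_r+\gamma$ at all
the levels it treats. With $n$ draws, the Chernoff bound with parameter $\pm1$ shows that each
inequality fails with probability at most $e^{-n\gamma}$. So level $r$ fails with conditional
probability at most $\zeta_{j,r}$. By \eqref{eq:gamma}, an accurate survey satisfies
\begin{equation}\label{eq:survey}
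 W_r(3)\le4D_r\widehat\theta_r+8^{s-r}w_s,\qquad
 D_r\widehat\theta_r\le2W_r(5)+8^{s-r}w_s.
\end{equation}

Call a swept level $r<R$ \emph{clean} if at most $|A_r|/\kappa$ estimates are inaccurate, and the
estimate at $a_r^*$ is accurate whenever that cell is active. Call level $R$ clean if Median
succeeds. A level fails to be clean with conditional probability at most $(1+\kappa)\beta_r$. At a
clean level $r<R$,
\begin{equation}\label{eq:sweep}
 w_{r+1}\le2^{d+2}W_r(3)+w_r/8.
\end{equation}

\subsection{Correctness}
\begin{lemma}\label{lem:correct}
The algorithm returns a point with gap greater than $\eps$ with probability at most $C\eta$.
\end{lemma}
\begin{proof}
Each epoch is swept at most once, so the swept levels satisfy
$\sum_r\beta_r\le\eta\sum_kk^{-2}\le2\eta$ on every path. The error levels of the surveys and of the
threshold estimates sum to at most $C\eta$ over all stages. Outside an event of probability $C\eta$,
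all swept levels are therefore clean, and all surveys and threshold estimates are accurate. We work
on this event. Nothing is assumed about the calls to $\Search$.

Every threshold satisfies $\tau\le\max f$. The estimate at $a_r^*$ is at least
$\max f-\frac32u_r\ge\tau-2u_r$, so this cell is always kept. In particular, no active set is empty.

We next show by induction that $w_r\le\kappa v_r$ within each sweep. This holds at $r=s$. Since
$8^{s-r}w_s\le v_r$ and $2^{d+2}=\kappa/8$, equations \eqref{eq:survey} and \eqref{eq:sweep} give
\[
 w_{r+1}\le\frac\kappa8\bigl(4D_r\widehat\theta_r+v_r\bigr)+\frac\kappa8v_r\le\kappa v_{r+1}.
\]
Thus no alarm is raised. Any output comes from a successful Median call on a set containing $a_R^*$,
and has gap at most $\frac32u_R\le\eps$.
\end{proof}

\subsection{The cost of a stage}
\begin{lemma}\label{lem:cost}
On every sample path, stage $j$ uses at most $CB_j$ queries.
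\end{lemma}
\begin{proof}
The search costs at most $CB_j$. Because of the alarm, a level is sampled only if
$w_r\le\kappa v_r$. A sweep thus costs at most $C$ times its price, and the prices of the swept epochs
sum to at most $B_j$.

Put $L_j=j+\log(1/\eta)$, so that $4^RL_j\le B_j$. The threshold estimate costs at most $C4^RL_j$. In
an epoch with $m=R-s$, the choice of $\ell$ gives
\[
 \gamma^{-1}\le2^{m/2+2},\qquad 4^r\le4^R2^{-3m/2}\quad(r\in I).
\]
Its survey treats at most $m$ levels. Each level has at most $C2^{m/2}(m+1)L_j$ draws, and each draw
costs at most $C4^r(m+1)$. The survey therefore costs at most $C(m+1)^32^{-m}4^RL_j$. Within a stage
the values of $m$ are distinct, so these costs sum to at most $CB_j$.
\end{proof}

\subsection{Stopping at a sufficient budget}
Put $\Gamma=H(\log(1/\eta)+\Ent(f)+\Lambda(f))$.

\begin{lemma}\label{lem:finish}
There are constants $C_2,C_3\ge2$ such that the following holds when $b\ge C_2$. If $j\ge1$ and
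$B_j\ge C_2\Gamma$, then, given any history that reaches stage $j$, the algorithm stops in that stage
with probability at least $1-C_3\eta$.
\end{lemma}
\begin{proof}
\noindent\emph{Step 1: Bound the inherited weight.}
Let $s_0$ be the first level of the current epoch. We claim that, on every path,
\begin{equation}\label{eq:inherited}
 w_{s_0}\log(1/\eta_{s_0})\le CB_{j-1}.
\end{equation}
If $s_0=0$, this follows from $w_0=1$ and $k(0)\le R+1$. Otherwise level $r=s_0-1$ was swept in an
earlier stage without an alarm. Then $w_{s_0}\le2^{d+2}\kappa v_r$ and $v_r\log(1/\beta_r)\le B_{j-1}$.
Since $\beta_r\le\eta_r\le\eta_{s_0}$, the claim follows.

\medskip\noindent\emph{Step 2: Bound the predictions.}
Take $C_2\ge C_1$. Outside an event of conditional probability $C_3\eta$, the search in this stage
returns a point with gap at most $2u_R$, the threshold estimate and the surveys in this stage are
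accurate, and the levels swept in this stage are clean. We work on this event.

Then $\tau\ge\max f-4u_R$. The cells counted by $W_r(5)$ have gap at most $9u_r$, so
$W_r(3)\le W_r(5)\le C\bar h_r$. By \eqref{eq:sweep} and Lemma~\ref{lem:envelope}(iii), each epoch
surveyed in this stage starts with weight
\[
 w_s\le C\bar h_s+4^{s_0-s}w_{s_0}.
\]
Within that epoch, \eqref{eq:survey} gives $v_{r+1}\le v_r/4+C\bar h_r+8^{s-r}w_s$. Iterating, we
obtain $v_r\le C\bar h_r+C4^{s-r}w_s$. Since $4^{s-r}\bar h_s\le\bar h_r$, every prediction made in
this stage satisfies
\[
 v_r\le y_r:=C\bar h_r+C4^{s_0-r}w_{s_0},\qquad s_0\le r\le R.
\]

\medskip\noindent\emph{Step 3: Sum the prices.}
The price of $I$ equals $\sum_{r\in I}v_r\log(1/\eta_r)+\Phi((v_r)_{r\in I})$. By the definition of
$\Phi$, its values on disjoint blocks sum to at most its value on their union. The total price of
all epochs surveyed in this stage is therefore at most
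\[
 \sum_{r\ge s_0}y_r\log(1/\eta_r)+\Phi(y)
 \le C\Gamma+Cw_{s_0}\log(1/\eta_{s_0})\le C\Gamma+CB_j/b.
\]
The first inequality uses \eqref{eq:epochs}, Lemma~\ref{lem:envelope}(i), the mixture bound for
$\Phi$, and the monotonicity of $\eta_r$. The second uses \eqref{eq:inherited}. If $C_2$ is large
enough, the right side is at most $B_j$. No epoch is then postponed, so the algorithm stops in this
stage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $b=C_2$. Then choose $c_0$ so small that $C_3\eta\le1/(2b)$ and the bound in
Lemma~\ref{lem:correct} is at most $\delta$. Let $j_*$ be the least $j\ge1$ with $B_j\ge C_2\Gamma$.
Since $H\ge4^R$, we have $B_0\le\Gamma$, and hence $B_{j_*}\le bC_2\Gamma$.

By Lemma~\ref{lem:finish}, stage $j_*+i$ is reached with probability at most $(2b)^{-i}$. The
algorithm thus stops almost surely, and Lemma~\ref{lem:cost} gives
\[
 \E_fT\le C\sum_{j<j_*}B_j+C\sum_{i\ge0}(2b)^{-i}b^iB_{j_*}\le C\Gamma.
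\]
Finally, $\log(1/\eta)\le C\log(1/\delta)$.
\end{proof}

\appendix
\section{Certificates at every accuracy}\label{app:anytime}
In the model of \cite{BCG21,dMG24}, the algorithm is not given $\eps$. After each query it announces
a point and a bound on the gap of that point. Call it \emph{$\delta$-certified} if, on every
$f\in\F_1$, all its bounds are valid with probability at least $1-\delta$. Let $T(\eps)$ be the first
time at which it announces a bound of at most $\eps$. Below, $R$, $H$, and $\Ent(f)$ are computed at
accuracy $\eps$.

\begin{theorem}
There is a $\delta$-certified algorithm such that, on every $f\in\F_1$, with probability at least
$1-\delta$,
\[
 T(\eps)\le CH\log(R/\delta)\qquad\text{for all }\eps\le1/16.
\]
Conversely, for every $\delta$-certified algorithm there are arbitrarily small $\eps$, and functions
$f$ satisfying \eqref{eq:hard}, for which $\Pp_f(T(\eps)>cH\log(R/\delta))>0.1$.
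\end{theorem}
\begin{proof}
For the upper bound, run the rounds of $\Search$ indefinitely, with no budget test and with
$\beta_r=c\delta/(r+1)^2$. Initially announce any point with the bound $1$. After round $r$, announce
the center of $a_r$ with the bound $2u_r$. All rounds are clean with probability at least $1-\delta$.
On that event, the proof of Lemma~\ref{lem:search} shows that the bounds are valid, and that
\eqref{eq:searchweights} holds for every $\eps$ and all $r\le R$. Hence
$T(\eps)\le C\sum_{r\le R}\bar h_r\log(R/\delta)\le CH\log(R/\delta)$.

For the lower bound, take a large integer $J$ and the ladder with $r_j=3+jJ$. Put $\eps_j=\rho_j/2$.
At this accuracy $R=r_j+2\le J^2+5$ and $t_j\asymp2^{dJ}4^R$. By Lemma~\ref{lem:ladder}, $\phi_j$
satisfies \eqref{eq:hard} and has $H\asymp t_j$. Let $P_j$ be the joint law of the slots and the run
on $\phi_j$. Let $Q$ be the corresponding law for
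\[
 g=\max\{\phi_J,\ -\tfrac12\dist(\cdot,\Pi_{J+1})\}.
\]
By \eqref{eq:hidden}, $0\le g-\phi_j\le2\rho_j\mathbf 1_{S_j}$, so \eqref{eq:ladderKL} holds for
bounded $\sigma$.

Set $\alpha=\frac14\log(J/\delta)$, and suppose that $P_j(T(\eps_j)\le\alpha t_j)\ge0.9$ for all
$j\le J$. Let $\widehat x_i$ be the point announced at time $T(\eps_i)$, and define the disjoint events
\[
 E_j=\{T(\eps_j)\le\alpha t_j,\ \ \widehat x_i\in S_i\text{ for all }i<j,\ \ \widehat x_j\notin S_j\}.
\]
A point outside $S_i$ has gap greater than $\eps_i$, both for $g$ and for $\phi_j$ when $j>i$. Under
$P_j$, valid bounds thus force $\widehat x_i\in S_i$ for $i<j$, while $\widehat x_j\in S_j$ has
probability at most $1/K_j\le1/4$. Therefore $P_j(E_j)\ge0.9-\delta-1/4>1/2$. Applying
\eqref{eq:ladderKL} and \eqref{eq:transfer} at time $\lfloor\alpha t_j\rfloor$ gives
$Q(E_j)\ge e^{-2\alpha}/4$.

Under $Q$, each $E_j$ entails an invalid bound. Hence
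$\delta\ge Je^{-2\alpha}/4=\sqrt{J\delta}/4$, which is false. So for some $j$ and some realization of
$\phi_j$, the time $T(\eps_j)$ exceeds $\alpha t_j\ge cH\log(R/\delta)$ with probability greater than
$0.1$.
\end{proof}

\end{document}
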